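# A direct proof of the conservation law for curvature-corrected learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep linear networks trained by natural gradient descent, or by its fractional variants, conserve the difference between the Gram matrices of adjacent layers (Huh, 2020). Existing proofs establish an orthogonality relation in parameter space and then convert it into the conservation law. We show that this intermediate stage can be removed. A curvature-corrected update is a polynomial in the curvature matrix applied to the gradient, and the law then follows by regrouping one matrix product. The proof takes a few lines and holds for all depths, widths, ranks and degrees of correction, with or without damping. The same regrouping gives an invariant of block-diagonal natural gradient descent, for which the orthogonality relation fails.

## 1. Introduction

Gradient flow in a deep linear network preserves the imbalance between neighboring layers (Saxe et al., 2013; Arora et al., 2018; Du et al., 2018). Invariants of this kind are commonly explained through symmetries of the parameterization (Kunin et al., 2020; Zhao et al., 2022; Nguyen & Montúfar, 2026). Huh (2020, Theorem 1) used symmetry to prove that the imbalance is also conserved by natural gradient descent (Amari, 1998) and by every fractional curvature correction. Marcotte et al. (2024) recovered the natural gradient case within a general theory of conservation laws. In discrete time, Zilber & Nadler (2021) showed that minimum-norm Gauss–Newton steps keep two factors approximately balanced.

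For plain gradient flow, the law has a purely algebraic proof (Arora et al., 2018), which also covers scalar preconditioners (Singh, 2026). For matrix-valued curvature correction, the proofs of Huh and of Marcotte et al. both pass through an orthogonality relation. Does curvature correction call for this additional geometry? We show that it does not.

**Our contribution**

1. We prove Huh's theorem in full from polynomial interpolation and associativity. The proof uses no symmetry generators, Lagrange multipliers, trace identities or orthogonality lemmas, and it quotes no earlier conservation law.

2. The proof needs no case distinctions. It treats gradient descent, natural gradient descent, and their fractional and damped versions together, for whitened or unwhitened inputs.

3. With transposes replaced by inverses, the same calculation shows that block-diagonal natural gradient descent conserves ratios of layer determinants.

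## 2. Setup and notations

Let $\boldsymbol w=(w_1,\dots,w_d)$ be real matrices of compatible sizes, with input-output map $\bar w=w_d\cdots w_1$. The loss is

$$L=\tfrac12\operatorname{Tr}[\Delta\Sigma_x\Delta^\intercal]+\text{const},$$

where $\Delta=\bar w-\bar w_*$ is the displacement from the target map and $\Sigma_x$ is the input correlation matrix. Huh (2020) takes $\Sigma_x=I$.

Write $a_i=w_d\cdots w_{i+1}$ and $b_i=w_{i-1}\cdots w_1$ for the products above and below layer $i$, with empty products equal to the identity. Then

$$a_i=a_{i+1}w_{i+1},\qquad b_{i+1}=w_ib_i. \tag{1}$$

**Gradient and Hessian$_+$** Arrays $\boldsymbol v=(v_1,\dots,v_d)$ shaped like $\boldsymbol w$ carry the Euclidean norm. By the product rule, the derivative of $\bar w$ along $\boldsymbol v$ is $\boldsymbol J^\intercal\boldsymbol v\equiv\sum_i a_iv_ib_i$. The transposed operator $\boldsymbol J$ is backpropagation. It sends a matrix $\Lambda$ shaped like $\bar w$ to the array

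$$(\boldsymbol J\Lambda)_i=a_i^\intercal\,\Lambda\,b_i^\intercal. \tag{2}$$

The gradient and the Gauss–Newton matrix, called Hessian$_+$, are

$$\boldsymbol g=\boldsymbol J(\Delta\Sigma_x),\qquad \boldsymbol H_+\boldsymbol v=\boldsymbol J\big((\boldsymbol J^\intercal\boldsymbol v)\Sigma_x\big). \tag{3}$$

For whitened inputs these reduce to $\boldsymbol g=\boldsymbol J\Delta$ and $\boldsymbol H_+=\boldsymbol J\boldsymbol J^\intercal$. The matrix $\boldsymbol H_+$ is symmetric and positive semi-definite. For any function $f:[0,\infty)\to\mathbb R$, the matrix $f(\boldsymbol H_+)$ has the same eigenvectors, with each eigenvalue $\lambda$ replaced by $f(\lambda)$.

## 3. Parameter dynamics

All update rules in this section have the form

$$\dot{\boldsymbol w}=-\eta\,f(\boldsymbol H_+)\,\boldsymbol g, \tag{4}$$

where $\eta$ is the learning rate.

**Steepest gradient descent (SGD)** This is the case $f=1$.

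**Natural and fractional natural gradient descent (NGD, $\sqrt[q]{\text{NGD}}$)** For $q\ge1$, Huh (2020) defines $\dot{\boldsymbol w}$ as the minimum-norm solution of $\boldsymbol H_+^{1/q}\dot{\boldsymbol w}+\eta\boldsymbol g=\boldsymbol 0$. NGD is the case $q=1$. In an orthonormal eigenbasis of $\boldsymbol H_+$, this equation determines the coordinates of $\dot{\boldsymbol w}$ with $\lambda>0$. It leaves the others free, so minimality sets them to zero. The result is eq (4) with $f(\lambda)=\lambda^{-1/q}$ for $\lambda>0$ and $f(0)=0$.

**Damped NGD** This is the case $f(\lambda)=1/(\lambda+\epsilon)$ with $\epsilon>0$.

### 3.1. Conservation law

**Theorem 1.** *Along every differentiable solution of eq (4), and in particular under SGD, NGD and $\sqrt[q]{\text{NGD}}$, the matrices*

$$c_i\equiv w_iw_i^\intercal-w_{i+1}^\intercal w_{i+1},\qquad 1\le i<d,$$

*are constant in time.*

*Proof.* Fix a time. Since $\boldsymbol H_+$ has finitely many eigenvalues, we may replace $f$ by a polynomial that agrees with it on them. Then $\dot{\boldsymbol w}$ is a linear combination of $\boldsymbol g,\ \boldsymbol H_+\boldsymbol g,\ \boldsymbol H_+^2\boldsymbol g,\dots$, each of which has $\boldsymbol J$ as its leftmost factor by eq (3). Hence $\dot{\boldsymbol w}=\boldsymbol J\Lambda$ for some matrix $\Lambda$, and eqs (1) and (2) give

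$$\dot w_i\,w_i^\intercal\;=\;a_i^\intercal\,\Lambda\,b_{i+1}^\intercal\;=\;w_{i+1}^\intercal\,\dot w_{i+1}. \tag{5}$$

Adding eq (5) to its transpose gives $\frac{d}{dt}(w_iw_i^\intercal)=\frac{d}{dt}(w_{i+1}^\intercal w_{i+1})$. $\square$

Note that the polynomial is chosen afresh at each instant and is never differentiated. The ranks of the weights and of $\boldsymbol H_+$ may therefore change along the trajectory. Likewise $f$ and $\eta$ may depend on time, which covers adaptive damping and clipping of the update norm.

The proof uses eq (3) only for its leftmost factor. It applies unchanged to any differentiable loss of $\bar w$ and any curvature matrix $\boldsymbol JM\boldsymbol J^\intercal$ with $M$ symmetric.

For SGD, eq (5) is the calculation of Arora et al. (2018). The polynomial step is the textbook argument for the identity $f(AB)A=Af(BA)$ (Higham, 2008, Chapter 1). Its conclusion, $\dot{\boldsymbol w}=\boldsymbol J\Lambda$, is stated by Huh (2020), who derives the case $d=2$, $q=1$ with Lagrange multipliers.

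## 4. Effect of block-diagonal approximations

This section is not needed for Theorem 1. It shows that regrouping remains useful for a rule that violates Huh's orthogonality relation.

**Block-diagonal NGD (NGD-d)** Let $\Sigma_x=I$, and let the weights be square and invertible. The $i$-th diagonal block of $\boldsymbol H_+$ acts by $H_iv=a_i^\intercal a_i\,v\,b_ib_i^\intercal$. Huh's block-diagonal rule is therefore

$$\dot w_i=-\frac{\eta}{d}\,H_i^{-1}g_i=-\frac{\eta}{d}\,a_i^{-1}\Delta\,b_i^{-1}. \tag{6}$$

This rule does not conserve $c_i$: for two scalar layers it gives $\dot c_1=-\eta\,\Delta\,c_1/\bar w$. However, eq (6) has the form of eq (2), with inverses in place of transposes.

**Proposition 2.** *On every time interval where the weights remain invertible, eq (6) conserves $\det w_i/\det w_{i+1}$ for $1\le i<d$.*

*Proof.* Eqs (1) and (6) give

$$\dot w_i\,w_i^{-1}=-\frac{\eta}{d}\,a_i^{-1}\Delta\,b_{i+1}^{-1}=w_{i+1}^{-1}\,\dot w_{i+1}.$$

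Take traces and apply Jacobi's formula $\frac{d}{dt}\log|\det w|=\operatorname{Tr}[w^{-1}\dot w]$. The absolute value of the ratio is then constant, and its sign is constant by continuity. $\square$

Huh (2020) found that NGD-d conserves ratios of singular values across layers when the singular vectors are aligned. Proposition 2 shows that the product of these ratios is conserved without alignment.

## 5. Discussion

**Comparison with the symmetry proof** Written out in full, the proof of Huh (2020) has five steps:

1. Construct the symmetry generators $(mw_i,\,-w_{i+1}m)$ and check that they leave $\bar w$ stationary.
2. Deduce that they lie in the null-space of $\boldsymbol H_+$ and of its $q$-th root.
3. Show that the update is orthogonal to that null-space.
4. Rewrite this orthogonality, by a trace identity, as $\operatorname{Tr}[\dot c_i\,m]=0$ for symmetric $m$.
5. Let $m$ vary to conclude that $\dot c_i=0$.

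Our proof has two steps once the rule is written as eq (4): factor out $\boldsymbol J$, then regroup. It introduces no test matrices, and it obtains the matrix identity directly.

**Comparison with the transfer proof** The closest argument is that of Marcotte et al. (2024, Appendix L), for $q=1$. It shows that the pseudo-inverse update lies in the span of the gradients of the entries of $\bar w$. It then uses their characterization of gradient-flow conservation laws as functions whose gradients are orthogonal to that span. The fact that $c_i$ is such a law is imported from earlier work.

Our proof shares the idea of keeping the update in that span. It needs neither the range of a pseudo-inverse nor the characterization, and eq (5) proves the imported law on the spot. It also covers every $q$ at once. Their result is broader in another direction, since it applies to other architectures and other conservation laws.

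**Extent of the simplification** The earlier proofs are already short, so the saving is modest in absolute terms, and both of our ingredients are classical. Our contribution is the observation that these two ingredients suffice for the whole theorem. The curvature-corrected law costs one interpolation step more than the law for plain gradient descent.

## References

Amari, S.-I. Natural gradient works efficiently in learning. *Neural Computation*, 10(2):251–276, 1998.

Arora, S., Cohen, N., and Hazan, E. On the optimization of deep networks: Implicit acceleration by overparameterization. *arXiv:1802.06509*, 2018.

Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *arXiv:1806.00900*, 2018.

Higham, N. J. *Functions of Matrices: Theory and Computation*. SIAM, 2008.

Huh, D. Curvature-corrected learning dynamics in deep neural networks. In *Proceedings of the 37th International Conference on Machine Learning*, PMLR 119:4552–4560, 2020.

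Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D. L. K., and Tanaka, H. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *arXiv:2012.04728*, 2020.

Marcotte, S., Gribonval, R., and Peyré, G. Keep the momentum: Conservation laws beyond Euclidean gradient flows. *arXiv:2405.12888*, 2024.

Nguyen, K. and Montúfar, G. On parameter symmetries and conservation laws in gradient flow. *arXiv:2609.34549*, 2026.

Saxe, A. M., McClelland, J. L., and Ganguli, S. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *arXiv:1312.6120*, 2013.

Singh, D. The loss does not see the basis, but Adam does. *arXiv:2608.05136*, 2026.

Zhao, B., Ganev, I., Walters, R., Yu, R., and Dehmamy, N. Symmetries, flat minima, and the conserved quantities of gradient flow. *arXiv:2210.17216*, 2022.

Zilber, P. and Nadler, B. GNMR: A provable one-line algorithm for low rank matrix recovery. *arXiv:2106.12933*, 2021.
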